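\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[The number of multipliers in locally equivalent KKT reformulations]{The exact number of multipliers in locally equivalent Karush-Kuhn-Tucker reformulations of bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
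The Karush-Kuhn-Tucker reformulation of a bilevel program carries one vector of lower-level multipliers. Unlike the value function reformulation, it can have artificial local minimizers. We determine how many multiplier vectors are needed to remove them. The lower-level problem is smooth and convex, has $m$ variables and $q$ inequality constraints, and satisfies the Mangasarian-Fromovitz condition. We consider reformulations whose feasible set does not depend on the upper-level objective and which exhibit, at each feasible point, a multiplier among $r$ continuously varying candidates. In the worst case, local equivalence for all smooth objectives is achievable if and only if $r\geq 1+\sum_{k=1}^m\max\{q-k,0\}$. The lower bound comes from a strongly convex quadratic lower-level problem, and an explicit program with complementarity constraints attains it. We also show that smooth reformulations which preserve B-stationary points can need superpolynomially many inequalities to satisfy the Guignard condition when the data are linear. With bilinear constraints, it can be impossible for them to satisfy even the MPEC-Guignard condition.
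\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the optimistic bilevel program
\begin{equation}\label{P}\tag{P}
\min_{x,y}~F(x,y)\quad\text{s.t.}\quad G(x,y)\leq 0,\;\; y\in S(x),
\end{equation}
where $x\in\R^n$ and $y\in\R^m$ are the upper- and lower-level variables. Here, $S(x)$ is the solution set of the lower-level problem
\[
\min_y~\{f(x,y)\mid g(x,y)\leq 0\},\qquad g=(g_1,\ldots,g_q).
\]
We write $\Gamma$ for the feasible set of \eqref{P} and $\nabla_2$ for differentiation with respect to $y$. The following assumption is in force throughout.

\smallskip
\noindent\textbf{(A)} The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex and differentiable, and $G$, $g$, $\nabla_2f$, $\nabla_2g$ are locally Lipschitz continuous in $(x,y)$. The set $\Gamma$ is nonempty. At each $(x,y)\in\Gamma$, the lower-level Mangasarian-Fromovitz constraint qualification (LMFCQ) holds; i.e., some vector $d$ satisfies $\nabla_2g_i(x,y)^\top d<0$ for all $i$ with $g_i(x,y)=0$.
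\smallskip

Under (A), a point with $G(x,y)\leq0$ belongs to $\Gamma$ exactly when the multiplier set
\[
\Lambda(x,y):=\{z\in\R^q\mid \nabla_2f(x,y)+\nabla_2g(x,y)^\top z=0,\; z\geq0,\; g(x,y)\leq0,\; z^\top g(x,y)=0\}
\]
is nonempty. This leads to the Karush-Kuhn-Tucker (KKT) reformulation
\begin{equation}\label{KKTR}\tag{KKTR}
\min_{x,y,z}~F(x,y)\quad\text{s.t.}\quad G(x,y)\leq0,\;\; z\in\Lambda(x,y),
\end{equation}
a mathematical program with complementarity constraints (MPCC). Its main competitor uses the optimal value $\varphi(x)$ of the lower-level problem:
\begin{equation}\label{LLVFR}\tag{LLVFR}
\min_{x,y}~F(x,y)\quad\text{s.t.}\quad G(x,y)\leq0,\;\; g(x,y)\leq0,\;\; f(x,y)\leq\varphi(x).
\end{equation}

Zemkoho and Zhou \cite{ZZ} compared the two models and found that neither dominates in theory. Problem \eqref{LLVFR} has the same local minimizers as \eqref{P}. For \eqref{KKTR}, the corresponding entry of \cite[Table~1]{ZZ} is a question mark. The reason is a result of Dempe and Dutta \cite{DD}, restated as \cite[Theorem~2.2]{ZZ}: local optimality passes from \eqref{KKTR} to \eqref{P} when it holds for all multipliers, but one multiplier is not enough. In return, \eqref{KKTR} is explicit and can satisfy the qualification conditions tailored to MPCCs; see \cite[Table~2]{ZZ}.

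Benko and Mehlitz \cite{BM} studied such artificial local minimizers for general problems with implicit variables. Levin, Kileel, and Boumal \cite{LKB} showed that a parametrization avoids them for all objectives exactly when it is an open mapping. The reformulations based on Lagrange, Wolfe, and Mond-Weir duality \cite{OA,LLZZ,LLZ} each carry one multiplier vector, and they share the defect \cite{DM}. These works leave open what can be achieved with several multiplier vectors, only one of which has to be correct at any given point. We measure the gap between \eqref{KKTR} and \eqref{LLVFR} in these terms, through four questions.

\medskip
\noindent\textbf{(Q1)} \emph{What determines the number of multipliers that a given problem needs?} We allow any locally closed extended description of $\Gamma$, with any number of further variables, provided that it does not depend on $F$. Theorem~\ref{thm:minmax} identifies the least number $\kappa$ of multipliers that is compatible with local equivalence for all smooth $F$. It is the least length of a filtration of $\Gamma$ by relatively closed sets such that $\Lambda$ has a continuous selection on each layer.

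\medskip
\noindent\textbf{(Q2)} \emph{How large can this number be?} Multiplier sets have dimension less than $q$, so one might expect $q$ vectors to suffice. They do suffice when $\nabla_2g$ is a constant nonzero matrix (Theorem~\ref{thm:constant}). In general, however, the largest value of $\kappa$ over all $n$ and all problems satisfying (A) is exactly
\begin{equation}\label{R}
R=R(m,q):=1+\sum_{k=1}^m\max\{q-k,0\};
\end{equation}
see Theorems~\ref{thm:lower} and~\ref{thm:upper}. Thus $R=mq-\binom{m+1}{2}+1$ for $m\leq q$, and $R=\binom q2+1$ for $m\geq q$.

\medskip
\noindent\textbf{(Q3)} \emph{Is the bound attained by a reformulation that can be written down?} Theorem~\ref{thm:explicit} gives one explicit MPCC with $R$ multipliers. Under (A), it has the same global minimizers, local minimizers, and B-stationary points as \eqref{P}.

\medskip
\noindent\textbf{(Q4)} \emph{Can such a reformulation keep the qualification conditions enjoyed by \eqref{KKTR}?} In general it cannot, if it is smooth and preserves B-stationary points for all linear objectives (Theorem~\ref{thm:cq}). For a family of linear bilevel programs, the Guignard condition then requires $2^{\Omega(\sqrt q)}$ inequalities. For one program with two bilinear lower-level constraints, even the MPEC-Guignard condition must fail, although \eqref{KKTR} satisfies MPEC-LICQ.

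\medskip
Overall, the question mark can be removed, at a worst-case price of exactly $R$ multiplier vectors in place of one. Note that the lower bound counts multipliers. It does not bound the size of formulations which do not list any.

Counting the continuous pieces of a solution map is a known idea in topological complexity; see Hertling \cite{Hertling}. The closest result that we know of is due to Ziegler \cite{Ziegler}: choosing a nonzero kernel vector of a singular $q\times q$ matrix takes exactly $q$ pieces, one for each rank. Our answer to (Q2) shows that sign constraints can make the count quadratic. We are not aware of an earlier determination of this number, or of its link to artificial local minimizers.

Sections~\ref{sec:framework}, \ref{sec:number}, \ref{sec:explicit}, and~\ref{sec:cq} deal with (Q1), (Q2), (Q3), and (Q4), respectively.

\section{Local equivalence and framework for counting multipliers}\label{sec:framework}
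We begin with notation. Put $u:=(x,y)$ and $[q]:=\{1,\ldots,q\}$. Let $A(u)$ be the $(m+1)\times q$ matrix with columns $a_i(u)$, and let $b(u)\in\R^{m+1}$, where
\[
a_i(u):=\begin{bmatrix}\nabla_2g_i(u)\\ g_i(u)\end{bmatrix},\qquad
b(u):=-\begin{bmatrix}\nabla_2f(u)\\0\end{bmatrix}.
\]
If $g(u)\leq0$, then $\Lambda(u)=\{z\geq0\mid A(u)z=b(u)\}$.

The LMFCQ at $\bar u\in\Gamma$ implies that $A(\bar u)z\neq0$ for all nonzero $z\geq0$. In particular, no column of $A(\bar u)$ vanishes. By compactness, there is $\epsilon>0$ with $\|A(u)z\|\geq\epsilon\|z\|$ for all $z\geq0$ and all $u$ near $\bar u$. Hence $\Lambda$, which has a closed graph and convex values, is bounded near each point of $\Gamma$. It follows that $\Gamma$ is locally closed.

A set-valued mapping $\Theta$ is \emph{lower semicontinuous} on a set $Z$ if $\dist(z,\Theta(u^\nu))\to0$ whenever $u^\nu\to u$ within $Z$ and $z\in\Theta(u)$. This property passes to the closed convex hulls of the values. Michael's theorem \cite{Michael} states that a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of $\R^q$ has a continuous selection.

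Finally, $T_Z(u)$ denotes the Bouligand tangent cone to $Z$ at $u$. A feasible point of a problem is \emph{B-stationary} if the derivative of the objective is nonnegative on the tangent cone to the feasible set.

\subsection{Reformulations and their multipliers}
\begin{defn}[reformulation and local equivalence]
A \emph{reformulation} of \eqref{P} is a locally closed set $\cF\subseteq\R^{n+m}\times\R^{n'}$, with $n'\geq0$ arbitrary, such that the projection $\pi$ onto the first factor maps $\cF$ onto $\Gamma$. It is \emph{locally equivalent} if, for every $\mathcal C^\infty$ function $F$, a point $c\in\cF$ minimizes $F\circ\pi$ locally on $\cF$ exactly when $\pi(c)$ is a local minimizer of \eqref{P}.
\end{defn}

Global minimizers correspond for every reformulation. The next lemma is the version of \cite[Theorem~2.3]{LKB} that we need; see also \cite{BM}.

\begin{lem}[local equivalence is openness]\label{lem:open}
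A reformulation $\cF$ is locally equivalent if and only if $\pi:\cF\to\Gamma$ is an open mapping.
\end{lem}
\begin{proof}
By continuity of $\pi$, every point over a local minimizer of \eqref{P} is a local minimizer on $\cF$. If $\pi$ is open, the converse holds too. If $\pi$ is not open, some $c\in\cF$ has a compact neighbourhood $V$ in $\cF$ such that $\pi(V)$ is not a neighbourhood of $\pi(c)$ in $\Gamma$. Like every closed set, $\pi(V)$ is the zero set of a $\mathcal C^\infty$ function $F\leq0$. For this $F$, the point $c$ is a local minimizer and $\pi(c)$ is not.
\end{proof}

\begin{defn}[reformulation with $r$ multipliers]\label{def:mult}
A reformulation $\cF$ \emph{has $r$ multipliers} if there are $r$ continuous mappings $(t_j,z^j):\cF\to\R\times\R^q$, $j=0,\ldots,r-1$, such that at each $c\in\cF$ at least one index $j$ satisfies
\[
t_j(c)>0\quad\text{and}\quad z^j(c)/t_j(c)\in\Lambda(\pi(c)).
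\]
Such an index is \emph{valid} at $c$. An index with $t_j(c)>0$ that is not valid is \emph{spent} at $c$. We denote by $\kappa$ the least $r$ for which a locally equivalent reformulation with $r$ multipliers exists.
\end{defn}

Typically, $t_j$ and $z^j$ are among the variables. The weight $t_j$ allows a Fritz John scaling and lets a candidate be switched off. Problem \eqref{KKTR} has $r=1$ and $t_0=1$. Since the graph of $\Lambda$ is closed, \emph{an index that is spent at $c$ is spent at all nearby points of $\cF$}.

\begin{exmp}[two multipliers can do what one cannot]
Let $n=m=1$, $f(x,y):=y$, and $g(x,y):=(x-y,\,-x-y)^\top$, with no upper-level constraints. Then $\Gamma$ is the graph of $y=|x|$. For $F(x,y):=x$, the origin with $z=(1,0)^\top$ is an artificial local minimizer of \eqref{KKTR}. The description $0\leq y-x\perp y+x\geq0$ of $\Gamma$ is locally equivalent. It has two multipliers, the constant vectors $(1,0)^\top$ and $(0,1)^\top$. Since $\Lambda$ has no continuous selection, the next theorem gives $\kappa=2$.
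\end{exmp}

\subsection{Multipliers and continuous selections}
\begin{thm}[characterization of the number of multipliers]\label{thm:minmax}
Under \textup{(A)}, the following statements are equivalent for every $r\geq1$:
\begin{itemize}
\item[(i)] There is a locally equivalent reformulation with $r$ multipliers.
\item[(ii)] There are relatively closed sets $\Gamma=C_0\supseteq C_1\supseteq\dots\supseteq C_r=\emptyset$ such that $\Lambda$ has a continuous selection on each layer $C_j\setminus C_{j+1}$.
\end{itemize}
\end{thm}
\begin{proof}
Assume (i). The points of $\cF$ with at least $k$ spent indices form an open subset of $\cF$. By Lemma~\ref{lem:open}, its projection $O_k$ is open in $\Gamma$. We have $O_0=\Gamma$, and $O_r=\emptyset$ because some index is always valid. For $u\in O_k\setminus O_{k+1}$, define the nonempty set
\[
\Theta(u):=\{z^j(c)/t_j(c)\mid c\in\cF,\ \pi(c)=u,\ \text{exactly $k$ indices are spent at $c$},\ j\text{ is valid at }c\}\subseteq\Lambda(u).
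\]
Fix such $c$ and $j$, and let $u^\nu\to u$ within $O_k\setminus O_{k+1}$. By openness, there are $c^\nu\to c$ in $\cF$ with $\pi(c^\nu)=u^\nu$. For large $\nu$, the $k$ indices spent at $c$ are spent at $c^\nu$, and $t_j(c^\nu)>0$. No further index is spent at $c^\nu$, since $u^\nu\notin O_{k+1}$. Hence $j$ is valid at $c^\nu$, and $z^j(c^\nu)/t_j(c^\nu)\in\Theta(u^\nu)$.

So $\Theta$ is lower semicontinuous on $O_k\setminus O_{k+1}$. By Michael's theorem, $\cl\conv\Theta\subseteq\Lambda$ has a continuous selection there. Thus (ii) holds with $C_j:=\Gamma\setminus O_{r-j}$.

Assume (ii). The layer $C_j\setminus C_{j+1}$ is closed in $\Gamma\setminus C_{j+1}$. By Tietze's theorem, its selection extends to a continuous mapping $s_j:\Gamma\setminus C_{j+1}\to\R^q$. On this set, put
\[
t_j:=\frac{\min\{1,\dist(\cdot,C_{j+1})\}}{1+\|s_j\|}>0,\qquad z^j:=t_js_j,
\]
with $\dist(\cdot,\emptyset):=\infty$. Extended by zero, both mappings are continuous on $\Gamma$, and $j$ is valid on $C_j\setminus C_{j+1}$. The graph of $(t_j,z^j)_{j<r}$ over $\Gamma$ is locally closed and projects homeomorphically onto $\Gamma$. This gives (i).
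\end{proof}

\section{The number of multipliers in the worst case}\label{sec:number}
From now on, $N:=R-1$. Counting the pairs $(k,i)$ with $1\leq k\leq m$ and $k<i\leq q$ in two ways gives
\begin{equation}\label{N}
N=\sum_{k=1}^m\max\{q-k,0\}=\sum_{i=1}^q\min\{i-1,m\}.
\end{equation}
The lower bound produces the first sum, one matrix row at a time. The upper bound produces the second, one column at a time.

\subsection{Lower bound}
\begin{lem}[criterion for many pieces]\label{lem:ladder}
Let $Y_0,\ldots,Y_\ell\subseteq\Gamma$ with $Y_0\neq\emptyset$. Suppose that for all $j<\ell$, $u\in Y_j$, and $z\in\Lambda(u)$, there are a vector $d$ and a number $\epsilon>0$ such that
\begin{equation}\label{ladder}
u+sd\in Y_{j+1}\quad\text{and}\quad\dist(z,\Lambda(u+sd))\geq\epsilon\qquad\text{for all }s>0.
\end{equation}
If $\Gamma$ is the union of $r$ arbitrary sets, on each of which $\Lambda$ has a continuous selection, then $r\geq\ell+1$. In particular, $\kappa\geq\ell+1$.
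\end{lem}
\begin{proof}
Let $Z_1,\ldots,Z_r$ be the sets and $s_1,\ldots,s_r$ the selections. For $u\in\Gamma$, let $e(u)\leq r-1$ be the number of indices $i$ with $u\notin\cl Z_i$.

Take $u\in Y_j$ with $j<\ell$, choose $i$ with $u\in Z_i$, and apply \eqref{ladder} to $z:=s_i(u)$. Let $V$ be an open neighbourhood of $u$ which avoids every $\cl Z_{i'}$ not containing $u$, and such that $\|s_i-z\|\leq\epsilon/2$ on $V\cap Z_i$. As the graph of $\Lambda$ is closed, $\dist(z,\Lambda(v))\leq\epsilon/2$ for all $v\in V\cap\cl Z_i$. Hence $u+sd\in V\setminus\cl Z_i$ for small $s>0$, and so $e(u+sd)\geq e(u)+1$.

Starting in $Y_0$ and repeating this step gives $\ell\leq r-1$. The last claim follows from Theorem~\ref{thm:minmax}.
\end{proof}

Now let the upper-level variable be a matrix $x=(x_{ki})\in\R^{m\times q}$ with rows $x^1,\ldots,x^m$, and consider
\begin{equation}\label{hard}
f(x,y):=y_m+\tfrac12\|y\|^2,\qquad g_i(x,y):=\sum_{k=1}^{m-1}x_{ki}y_k-y_m-x_{mi},\quad i\in[q].
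\end{equation}
This lower-level problem has a unique solution for every $x$. The LMFCQ holds everywhere, with $d$ the $m$th unit vector, so (A) is satisfied.

\begin{thm}[$R$ multipliers can be necessary]\label{thm:lower}
Let $m,q\geq1$, and consider \eqref{P} with the lower level \eqref{hard} and no upper-level constraints.
\begin{itemize}
\item[(i)] The set $\Gamma$ cannot be covered by fewer than $R$ sets on each of which $\Lambda$ has a continuous selection. Every locally equivalent reformulation with $r$ multipliers has $r\geq R$.
\item[(ii)] Let $\cF$ be a reformulation with $r<R$ multipliers. Then there are a linear $F$ and an affine $G$ with the following property. After $G\leq0$ is appended to \eqref{P} and to $\cF$, the reformulation has a local minimizer whose projection is not even B-stationary for \eqref{P}.
\end{itemize}
\end{thm}
\begin{proof}
For $q=1$ we have $R=1$, so let $q\geq2$. Write $\Delta$ for the unit simplex in $\R^q$. If $x^m\geq0$, then $y=0$ is lower-level feasible and
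\[
\Lambda(x,0)=\{z\in\Delta\mid x^1z=\dots=x^mz=0\}.
\]
In this case, $(x,0)\in\Gamma$ exactly when this set is nonempty. We construct sets $Y_0,\ldots,Y_N$ of such points that satisfy \eqref{ladder}.

For a nonempty set $I\subseteq[q]$, an \emph{$I$-simplex} is a set $\conv\{p^i\mid i\in I\}$ with
\[
p^i\in\Delta,\qquad p^i_i>0,\qquad p^i_l=0\ \text{ for }l\in I\setminus\{i\}.
\]
The points $p^i$ are then linearly independent. We say that $x$ has \emph{type $(k,h)$}, where $1\leq k\leq m$ and $0\leq h\leq q-k$, if
\begin{itemize}
\item the set $\{z\in\Delta\mid x^1z=\dots=x^{k-1}z=0\}$ is an $I$-simplex with $|I|=q-k+1$;
\item the row $x^k$ is nonnegative, and its support $J$ satisfies $J\subseteq I$ and $|J|=h$;
\item the rows $x^{k+1},\ldots,x^m$ vanish.
\end{itemize}
For such a matrix, $x^m\geq0$ and $x^kp^i=x_{ki}p^i_i$ for $i\in I$. Therefore
\begin{equation}\label{face}
\Lambda(x,0)=\conv\{p^i\mid i\in I\setminus J\}\neq\emptyset.
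\end{equation}

Put $\mu:=\min\{m,q-1\}$. List the types $(k,h)$ with $1\leq k\leq\mu$ and $0\leq h\leq q-k-1$ in lexicographic order, and append $(\mu,q-\mu)$. By \eqref{N}, the list has $N+1$ entries, which we number from $0$ to $N$. Let $Y_j$ consist of the points $(x,0)$ such that $x$ has the $j$th type. The zero matrix has type $(1,0)$, so $Y_0\neq\emptyset$.

Let $(x,0)\in Y_j$ with $j<N$, let $(k,h)$ be the $j$th type, and let $z\in\Lambda(x,0)$. By \eqref{face}, there is $i\in I\setminus J$ with $z_i>0$. There are two cases.

\emph{Case 1: the next type is $(k,h+1)$.} Change $x_{ki}$ from $0$ to $s>0$. The new matrix has type $(k,h+1)$. By \eqref{face}, all its multipliers have $i$th component zero. So \eqref{ladder} holds with $\epsilon=z_i$.

\emph{Case 2: the next type is $(k+1,0)$.} Here $k<m$, and $I\setminus J=\{i,l\}$ has two elements. The point $\hat z:=(z+p^l)/2$ lies strictly between $p^i$ and $p^l$. It has $\hat z_i=z_i/2>0$ and $\hat z_l>0$. Change the zero entries $x_{ki}$ and $x_{kl}$ to
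\[
x_{ki}:=s\hat z_l,\qquad x_{kl}:=-s\hat z_i,\qquad s>0.
\]
As a linear function, the new row $x^k$ is negative at $p^l$, positive at all other vertices of the $I$-simplex, and zero at $\hat z$. Its zero set in the simplex is therefore the convex hull of points $\tilde p^{\,i'}$, $i'\in I\setminus\{l\}$, with $\tilde p^{\,i'}$ strictly between $p^{i'}$ and $p^l$. This is an $(I\setminus\{l\})$-simplex. So the new matrix has type $(k+1,0)$, and this simplex is its multiplier set. We have $\tilde p^{\,i}=\hat z$, and the other vertices have $i$th component zero. Hence every multiplier has $i$th component at most $z_i/2$, and \eqref{ladder} holds with $\epsilon=z_i/2$.

Statement (i) now follows from Lemma~\ref{lem:ladder}.

For (ii), suppose that no such $F$ and $G$ exist. Let $c\in\cF$ lie over $u\in Y_j$ with $j<N$. Choose an index that is valid at $c$, let $z$ be its multiplier, and take $d$ from \eqref{ladder}; note that $d\neq0$. Let $G\leq0$ be an affine description of the ray $\{u+sd\mid s\geq0\}\subseteq\Gamma$, and let $F(v):=-d^\top v$. The point $u$ is not B-stationary, so $c$ is not a local minimizer. Thus $c$ is a limit of points of $\cF$ lying over points $u+sd\in Y_{j+1}$ with $s>0$. At those that are close enough to $c$, the chosen index is spent by \eqref{ladder}, and so are all indices spent at $c$. After $N$ steps, we reach a point with at least $N$ spent indices and one valid index. This contradicts $r\leq N$.
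\end{proof}

\subsection{Upper bound}
For $u\in\Gamma$ and $I\subseteq[q]$, let $A_I(u)$ be the submatrix with the columns indexed by $I$, and put
\[
\gamma_I(u):=\frac{\det\big(A_I(u)^\top A_I(u)\big)}{\prod_{i\in I}\|a_i(u)\|^2},\qquad\gamma_\emptyset(u):=1.
\]
These functions are nonnegative and locally Lipschitz continuous on $\Gamma$. The value $\gamma_I(u)$ is zero exactly when the columns of $A_I(u)$ are linearly dependent. Set
\[
D:=5q^2(2R)^R,\qquad t_0:=\tfrac12.
\]
A \emph{chain of length $k$ at $u$} is a list $I_1,\ldots,I_k$ of subsets of $[q]$ such that the numbers $t_j:=\gamma_{I_j}(u)$ satisfy
\[
0<t_j<t_{j-1}^D,\qquad j=1,\ldots,k.
\]
A chain at $u$ is also a chain at all nearby points of $\Gamma$.

Numbers of widely separated sizes behave as if they were algebraically independent. This idea is familiar from algebraic complexity theory \cite{BCSS,Koiran}. We combine it with the pigeonhole argument behind Siegel's lemma.

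\begin{lem}[chains are short]\label{lem:chain}
Every chain has length at most $N$.
\end{lem}
\begin{proof}
Suppose that $I_1,\ldots,I_R$ is a chain at $u$, and write $A:=A(u)$. The numbers $\gamma_I$ are unchanged if $A$ is multiplied from the left by an orthogonal matrix, or if a column is multiplied by a nonzero number. By a QR factorization, we may thus assume that column $i$ is supported in the first $\min\{i,m+1\}$ rows, and that one of these entries equals $1$. By \eqref{N}, exactly $N$ entries remain unspecified. Regard them as indeterminates. Then $\gamma_I=P_I/Q$ with
\[
Q:=\prod_{i=1}^q\|a_i\|^2,\qquad P_I:=\det(A_I^\top A_I)\prod_{i\notin I}\|a_i\|^2.
\]
These are integer polynomials of degree at most $2$ in each indeterminate. Each $a_i^\top a_l$ is a sum of at most $q$ monomials with coefficient $1$. So the absolute values of the coefficients of $Q$, or of $P_I$, sum to at most $q!\,q^q\leq H:=4^{q^2}$.

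Put $E:=2(2R)^N$, $W:=E^R$, and $K:=2WH^{RE}$. Consider the $W$ polynomials
\[
\Pi_\alpha:=\prod_{j=1}^RP_{I_j}^{\alpha_j}Q^{E-1-\alpha_j},\qquad\alpha\in\{0,\ldots,E-1\}^R.
\]
Their degree in each indeterminate is less than $2RE$, so together they involve at most $(2RE)^N=W/2$ monomials. Their coefficients are at most $H^{RE}$ in absolute value.

There are $(K+1)^W$ linear combinations of the $\Pi_\alpha$ with weights in $\{0,\ldots,K\}$. Each has integer coefficients of absolute value at most $KWH^{RE}=K^2/2$. Since $(K^2+1)^{W/2}<(K+1)^W$, two combinations coincide. Subtract them, evaluate at the entries of $A$, and divide by $Q^{R(E-1)}$. This gives
\begin{equation}\label{relation}
\sum_\alpha\lambda_\alpha t^\alpha=0,\qquad t^\alpha:=t_1^{\alpha_1}\cdots t_R^{\alpha_R},
\end{equation}
with integers $|\lambda_\alpha|\leq K$ that are not all zero.

Among the exponents with $\lambda_\alpha\neq0$, choose $\alpha$ by minimizing first $\alpha_R$, then $\alpha_{R-1}$, and so on. Let $\beta$ be another such exponent, and let $j$ be the last position where the two differ. Then $\beta_j>\alpha_j$. As $1>t_0>t_1>\dots>t_R$, we get
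\[
t^\beta/t^\alpha\leq t_j\prod_{1\leq i<j}t_i^{-E}\leq t_{j-1}^{D-NE}\leq2^{NE-D}.
\]
Dividing \eqref{relation} by $t^\alpha$ therefore yields $1\leq WK2^{NE-D}$. This is impossible, because
\[
\log_2(WK)+NE=1+NE+2R\log_2E+2q^2RE<5q^2RE=D.\qedhere
\]
\end{proof}

Next, we show that a multiplier can be followed to nearby points, up to a residual controlled by the determinants that cease to vanish. When none does, this is close to the known stability of Hoffman's error bound under rank-preserving perturbations; cf.\ \cite{LT}.

\begin{lem}[approximate continuation of a multiplier]\label{lem:follow}
Fix $\bar u\in\Gamma$ and $\bar z\in\Lambda(\bar u)$. For $u\in\Gamma$, put
\[
\delta:=\|u-\bar u\|,\qquad\tau:=\max\{\gamma_I(u)\mid\gamma_I(\bar u)=0\},
\]
with $\tau:=0$ if there is no such $I$. For all $u\in\Gamma$ near $\bar u$, we have $\tau=O(\delta^2)$, and there is $z\geq0$ with
\[
\|z-\bar z\|=O(\delta),\qquad\|A(u)z-b(u)\|=O(\sqrt\tau).
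\]
The constants do not depend on $u$. In particular, $z\in\Lambda(u)$ if $\tau=0$.
\end{lem}
\begin{proof}
Write $A:=A(u)$ and $b:=b(u)$, and call $I$ \emph{dependent} if $\gamma_I(\bar u)=0$. As a function of the matrix, $\gamma_I$ is smooth and nonnegative near $A(\bar u)$. If $I$ is dependent, it has a minimum there with value zero. Since $\|A-A(\bar u)\|=O(\delta)$, we get $\tau=O(\delta^2)$.

Every dependent set contains the support of a vector $v$ with
\begin{equation}\label{circuit}
\|v\|_\infty=1,\qquad\|Av\|=O(\sqrt\tau).
\end{equation}
Indeed, let $J\cup\{i\}$, with $i\notin J$, be a minimal dependent subset. The squared distance from $a_i(u)$ to the range of $A_J$ equals $\|a_i(u)\|^2\gamma_{J\cup\{i\}}(u)/\gamma_J(u)=O(\tau)$. This gives a vector $v$ with $v_i=1$ and $\|Av\|=O(\sqrt\tau)$, which we divide by $\|v\|_\infty\geq1$.

Choose $\hat z\in\Lambda(u)$ and let $d^0:=\hat z-\bar z$. Then $\|d^0\|=O(1)$ and $\|Ad^0\|=\|b-A\bar z\|=O(\delta)$. Starting from $d:=d^0$, repeat the following step as long as the support of $d$ is dependent. Take $v$ as in \eqref{circuit}, with support contained in that of $d$. Let $l$ minimize $|d_l/v_l|$ over the support of $v$, and replace $d$ by $d-(d_l/v_l)v$.

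Each component $d_i$ changes by at most $|d_i|$. Hence no sign is reversed, and $\|d\|_\infty$ at most doubles. The support loses the index $l$. Moreover, $|d_l/v_l|\leq\|d\|_\infty$ because $\|v\|_\infty=1$. After at most $q$ steps, the support of $d$ is not dependent, and
\[
\|A(d-d^0)\|=O(\sqrt\tau).
\]
The columns of $A(\bar u)$ on this support are linearly independent. So, for $u$ near $\bar u$, we have $\|d\|=O(\|Ad\|)=O(\delta+\sqrt\tau)=O(\delta)$.

Put $z:=\bar z+d$. If $\bar z_i=0$, then $d^0_i\geq0$ and thus $d_i\geq0$. If $\bar z_i>0$, then $z_i>0$ for small $\delta$. Finally, $Az-b=A(d-d^0)$.
\end{proof}

\begin{thm}[$R$ multipliers always suffice]\label{thm:upper}
Under \textup{(A)}, there are relatively closed sets $\Gamma=C_0\supseteq\dots\supseteq C_R=\emptyset$ such that $\Lambda$ is lower semicontinuous on each layer. Hence $\kappa\leq R$, and equality holds for the problem in Theorem~\ref{thm:lower}.
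\end{thm}
\begin{proof}
Let $O_k$ be the set of points of $\Gamma$ that have a chain of length $k$. These sets are relatively open and decreasing. We have $O_0=\Gamma$ and, by Lemma~\ref{lem:chain}, $O_R=\emptyset$.

Let $\bar u$ and $u$ belong to $O_k\setminus O_{k+1}$, with $u$ near $\bar u$. A fixed chain of length $k$ at $\bar u$ is a chain at $u$. Its last value $t_k$ stays away from zero, while the number $\tau$ of Lemma~\ref{lem:follow} tends to zero as $u\to\bar u$. If $\tau$ were positive, a set $I$ attaining it would extend the chain, contradicting $u\notin O_{k+1}$. So $\tau=0$, and Lemma~\ref{lem:follow} shows that $\Lambda$ is lower semicontinuous on $O_k\setminus O_{k+1}$.

Take $C_j:=\Gamma\setminus O_{R-j}$, and apply Michael's theorem and Theorem~\ref{thm:minmax}.
\end{proof}

\subsection{Constraints with a constant Jacobian}
In the proof of Theorem~\ref{thm:lower}, Case~1 shrinks the multiplier set one dimension at a time. Case~2 then tilts a row so that the set regains most of its dimension. This cannot happen if $\nabla_2g$ is constant.

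\begin{thm}[the count for a constant Jacobian]\label{thm:constant}
Let \textup{(A)} hold with $g(x,y)=h(x)+By$ for a fixed $B\in\R^{q\times m}$. Then $\kappa\leq q-\rank B+1$. If $Bd<0$ for some $d$, equality holds for $f(x,y):=-\one^\top By$ and $g(x,y):=By-x$ without upper-level constraints.
\end{thm}
\begin{proof}
Put $\ell:=q-\rank B$. Let $V(u)$ be the space of vectors in $\ker B^\top$ that are supported on the constraints active at $u$. The sets $C_j:=\{u\in\Gamma\mid\dim V(u)\geq j\}$ are relatively closed, and $C_{\ell+1}=\emptyset$.

Let $u^\nu\to u$ within one layer, and let $z\in\Lambda(u)$. Every subsequence has a further subsequence along which $u^\nu$ has a fixed active set $I$ and some multipliers of $u^\nu$ converge. Their limit $\hat z\in\Lambda(u)$ is supported in $I$. We have $V(u^\nu)\subseteq V(u)$, and the dimensions agree, so the spaces coincide. As $z-\hat z\in V(u)$, the vector $z$ is supported in $I$ too.

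Along this subsequence, $\Lambda(u^\nu)$ is described by a linear system with a fixed matrix, and the violation of this system by $z$ tends to zero. By Hoffman's theorem \cite{Hoffman}, the distance to a nonempty solution set is at most the violation times a constant depending only on the matrix. Thus $\Lambda$ is lower semicontinuous on each layer, and $\kappa\leq\ell+1$.

For the particular problem, $Z:=\{z\geq0\mid B^\top z=B^\top\one\}$ is a polytope of dimension $\ell$. For $x\geq0$, the set $\Lambda(x,0)$ is the face $\{z\in Z\mid x^\top z=0\}$. Let $Y_j$ consist of the points $(x,0)$ with $x\geq0$ for which this face has dimension $\ell-j$. If $j<\ell$, each point of the face lies outside one of its facets. This facet is cut out by an equation $z_i=0$, so increasing $x_i$ makes it the new multiplier set. Hence \eqref{ladder} holds, and Lemma~\ref{lem:ladder} applies.
\end{proof}

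The results of this section are collected in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\hline
\textbf{Lower-level constraints} & \textbf{Largest value of $\kappa$}\\
\hline
linearly independent active gradients & $1$\\
$g(x,y)=h(x)+By$, with $Bd<0$ for some $d$ & $q-\rank B+1$\\
affine in $y$, with coefficients affine in $x$ & $R(m,q)$\\
convex in $y$ & $R(m,q)$\\
\hline
\end{tabular}
\medskip
\caption{Multipliers needed for local equivalence under (A). In the first row, the multiplier is unique and continuous, and \eqref{KKTR} itself suffices.}\label{tab}
\end{table}

\section{An explicit reformulation attaining the bound}\label{sec:explicit}
The reformulation in the proof of Theorem~\ref{thm:minmax} is as implicit as \eqref{LLVFR}. We now show that explicitness does not raise the worst-case count. The idea is to record a chain in the variables and to use its values as the weights $t_j$.

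The variables are $x$, $y$, scalars $\sigma,t_1,\ldots,t_N$, and vectors $z^0,\ldots,z^N,\omega^1,\ldots,\omega^N\in\R^q$. The numbers $t_0:=1/2$ and $t_{N+1}:=0$ are constants. With $A=A(x,y)$, $b=b(x,y)$, and
\[
M_j:=\diag(t_j\one-\omega^j)+\diag(\omega^j)A^\top A,
\]
let $\cF^*$ be the closed set defined by $G(x,y)\leq0$, $g(x,y)\leq0$, $\sigma\geq1$, and
\begin{align}
&z^j\geq0,\qquad\|z^j\|^2\leq\sigma t_j,&&j=0,\ldots,N,\label{ca}\\
&\|Az^j-t_jb\|^4\leq\sigma t_{j+1},&&j=0,\ldots,N,\label{cb}\\
&t_j\leq\sigma\,(t_{j-1}^D-t_j),&&j=1,\ldots,N,\label{cc}\\
&0\leq\omega^j\perp t_j\one-\omega^j\geq0,\qquad\det M_j=t_j\prod_{i=1}^q(M_j)_{ii},&&j=1,\ldots,N.\label{cd}
\end{align}
There are fewer than $(2q+1)R$ auxiliary variables. The constraints \eqref{ca}--\eqref{cd} are polynomial in these variables and in $g$, $\nabla_2f$, and $\nabla_2g$, which are the data appearing in \eqref{KKTR}.

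\begin{thm}[local and global relationship between $\cF^*$ and \eqref{P}]\label{thm:explicit}
Under \textup{(A)}, the following statements hold:
\begin{itemize}
\item[(i)] The set $\cF^*$ is a reformulation with $R$ multipliers.
\item[(ii)] For every $\bar c\in\cF^*$, there is a constant $L$ such that each $u\in\Gamma$ near $\bar u:=\pi(\bar c)$ is the projection of some $c\in\cF^*$ with $\|c-\bar c\|\leq L\|u-\bar u\|$.
\item[(iii)] For every $\mathcal C^1$ objective $F$, a point of $\cF^*$ is a global minimizer, a local minimizer, or B-stationary if and only if its projection has the same property for \eqref{P}.
\end{itemize}
\end{thm}
\begin{proof}
(i) Take a point of $\cF^*$. All $t_j$ are nonnegative by \eqref{ca}. Let $k$ be the last index with $t_k>0$. By \eqref{cb}, we have $z^k/t_k\in\Lambda(x,y)$. So $(x,y)\in\Gamma$ and the index $k$ is valid. Conversely, let $u\in\Gamma$ and $z\in\Lambda(u)$. Put $z^0:=z/2$, take $\sigma$ large, and set all other auxiliary variables to zero. This gives a point of $\cF^*$ over $u$.

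(ii) Let $k$ be the last index with $\bar t_k>0$ at $\bar c$. By \eqref{cc}, we have $0<\bar t_j<\bar t_{j-1}^D$ for $1\leq j\leq k$. By \eqref{ca} and \eqref{cd}, all variables with index $j>k$ vanish.

If $t_j>0$, the complementarity condition in \eqref{cd} says that $\omega^j=t_j\one_I$, where $\one_I$ is the indicator vector of some $I\subseteq[q]$. In this case,
\[
\det M_j=t_j^q\det(A_I^\top A_I),\qquad\prod_{i=1}^q(M_j)_{ii}=t_j^q\prod_{i\in I}\|a_i\|^2.
\]
So the equation in \eqref{cd} is equivalent to $t_j=\gamma_I(x,y)$. Thus $\bar c$ determines a chain $I_1,\ldots,I_k$ at $\bar u$.

Let $u\in\Gamma$ be near $\bar u$. Take $\delta$, $\tau$, and $z$ from Lemma~\ref{lem:follow}, applied to the multiplier $\bar z^k/\bar t_k$. Define
\[
t_j:=\gamma_{I_j}(u),\quad\omega^j:=t_j\one_{I_j}\quad(1\leq j\leq k),\qquad z^j:=\bar z^j\quad(j<k),\qquad z^k:=t_kz.
\]
If $\tau=0$, leave the variables with larger index at zero. If $\tau>0$, choose $I_{k+1}$ with $\gamma_{I_{k+1}}(u)=\tau$. For small $\delta$, the list $I_1,\ldots,I_{k+1}$ is a chain at $u$. Hence $k+1\leq N$ by Lemma~\ref{lem:chain}, which means that an unused index is available. Choose any $\hat z\in\Lambda(u)$, put
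\[
t_{k+1}:=\tau,\qquad\omega^{k+1}:=\tau\one_{I_{k+1}},\qquad z^{k+1}:=\tau\hat z,
\]
and leave the variables with larger index at zero. In both cases, all these variables have moved by $O(\delta)$. The conditions $z^j\geq0$ and \eqref{cd} hold.

The remaining constraints in \eqref{ca}--\eqref{cc} have the form $\alpha\leq\sigma\beta$, where $\alpha$ and $\beta$ do not involve $\sigma$ and have moved by $O(\delta)$. At $\bar c$, we have $\beta>0$ in \eqref{ca} and \eqref{cc} for $j\leq k$, and in \eqref{cb} for $j<k$. These constraints therefore hold for $\sigma:=\bar\sigma+L'\delta$, if the constant $L'$ is large enough and $\delta$ is small.

Constraint \eqref{cb} for $j=k$ holds because its left side is $O(\tau^2)$ and its right side is at least $\tau$. If $\tau>0$, then \eqref{ca} and \eqref{cc} for $j=k+1$ follow from $\tau\|\hat z\|^2\leq1$ and $2\tau\leq t_k^D$, both true for small $\delta$. In all other constraints, the left side is zero and the right side is nonnegative.

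(iii) The claim on global minimizers follows from (i). By (ii), the mapping $\pi:\cF^*\to\Gamma$ is open, which gives the claim on local minimizers. Also by (ii), difference quotients in $\Gamma$ that converge to a tangent vector lift to bounded difference quotients in $\cF^*$. Hence $\pi(T_{\cF^*}(\bar c))=T_\Gamma(\bar u)$, which gives the claim on B-stationarity.
\end{proof}

\begin{rem}
Given $A$ and $b$, the constraints \eqref{ca}--\eqref{cd} can be evaluated with a number of arithmetic operations polynomial in $m$ and $q$, using repeated squaring for the $D$th powers. The weights are, however, extremely small. The set $\cF^*$ shows that the lower bound is sharp even for explicit MPCCs; it is not proposed for floating point computation.
\end{rem}

\section{Qualification conditions}\label{sec:cq}
We finally show that a loss of qualification conditions cannot be avoided when B-stationary points are preserved.

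Call a reformulation $\cF$ \emph{smooth} if it is described by finitely many equations, inequalities, and complementarity pairs with $\mathcal C^1$ functions. Count each pair as two inequalities and one equation, and let $L(c)$ be the usual linearized cone at $c\in\cF$. Let $L_{\mathrm M}(c)$ be the part of $L(c)$ on which the linearizations of each biactive pair are complementary. It is a finite union of polyhedral cones.

The \emph{Guignard condition} holds at $c$ if $T_\cF(c)$ and $L(c)$ have the same polar cone. The \emph{MPEC-Guignard condition} holds if $T_\cF(c)$ and $L_{\mathrm M}(c)$ do. \emph{MPEC-LICQ} means that the gradients of all active constraints, apart from the complementarity products, are linearly independent. It implies the Guignard condition \cite{FK}.

We say that $\cF$ \emph{preserves B-stationarity at $c$} if, for every linear $F$, the point $c$ is B-stationary exactly when $\pi(c)$ is B-stationary for \eqref{P}. Consider two problems. The first is linear. For an integer $k\geq2$, it has the variables $x_0,\ldots,x_k$ and $y_{ij}$, $1\leq i<j\leq k$, and the constraints
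\begin{equation}\label{cor}
0\leq x_i\leq x_0\quad(1\leq i\leq k),\qquad y\in\arg\min_y\Big\{-\sum_{i<j}y_{ij}\;\Big|\;y_{ij}\leq x_i,\ y_{ij}\leq x_j\ \ (i<j)\Big\}.
\end{equation}
Here $q=k(k-1)$. The second has $x\in\R^5$ and $y\in\R^3$, the upper-level constraints $y_1=y_2=0$ and $x_1+x_3\geq0$, and
\begin{equation}\label{par}
f(x,y):=y_3+\tfrac12(y_1^2+y_2^2),\qquad
g(x,y):=\begin{bmatrix}\phantom{-}x_1y_1+x_2y_2-y_3-x_4\\-x_2y_1-x_3y_2-y_3-x_5\end{bmatrix}.
\end{equation}
Its upper-level equations are kept as equations in \eqref{KKTR}. Both problems satisfy (A).

\begin{thm}[the cost of qualification conditions]\label{thm:cq}
Let $\cF$ be a smooth reformulation of one of these problems that preserves B-stationarity at a point $c$ with $\pi(c)=0$.
\begin{itemize}
\item[(i)] For \eqref{cor}, if the Guignard condition holds at $c$, then at least $(3/2)^k$ inequalities are active at $c$.
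\item[(ii)] For \eqref{par}, the MPEC-Guignard condition fails at $c$. In contrast, \eqref{KKTR} satisfies MPEC-LICQ at all its feasible points.
\end{itemize}
\end{thm}
\begin{proof}
Preservation of B-stationarity says that $T_\Gamma(0)$ and $\pi(T_\cF(c))$ have the same polar cone. In both problems, $\Gamma$ is a closed cone, so $T_\Gamma(0)=\Gamma$. Linear images of polyhedral cones are closed. Taking polars again, we obtain
\begin{equation}\label{hull}
\cl\conv\Gamma=\pi(L(c))\qquad\text{or}\qquad\cl\conv\Gamma=\pi(\conv L_{\mathrm M}(c))
\end{equation}
under the Guignard or the MPEC-Guignard condition, respectively.

(i) On $\Gamma$, we have $y_{ij}=\min\{x_i,x_j\}$. For $\beta\in\{0,1\}^k$, let $v_\beta\in\Gamma$ be the point with $x_0=1$, $x_i=\beta_i$, and $y_{ij}=\beta_i\beta_j$. Every $(x,y)\in\Gamma$ equals $\int_0^{x_0}v_{\beta(s)}\,ds$, where $\beta_i(s)=1$ exactly when $x_i>s$. So $\cl\conv\Gamma$ is the convex cone generated by the $v_\beta$. Its slice $x_0=1$ is affinely isomorphic to the correlation polytope $\conv\{\beta\beta^\top\mid\beta\in\{0,1\}^k\}$.

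By \eqref{hull}, this polytope is an affine image of a polyhedron described by equations and by one inequality for each inequality active at $c$. Kaibel and Weltge \cite{KW}, sharpening \cite{FMPTW}, proved that every such description of the correlation polytope has at least $(3/2)^k$ inequalities.

(ii) The lower-level stationarity equations are
\begin{equation}\label{stat}
y_1+x_1z_1-x_2z_2=0,\qquad y_2+x_2z_1-x_3z_2=0,\qquad z_1+z_2=1.
\end{equation}
With the upper-level constraints, they show that the projection of $\Gamma$ onto $(x_1,x_2,x_3)$ is
\[
\{s\,(z_2^2,\,z_1z_2,\,z_1^2)\mid s\geq0,\ z\geq0,\ z_1+z_2=1\};
\]
each of these points is attained with $y=0$ and $x_4=x_5=0$. The closed convex hull of this set has infinitely many extreme rays. So $\cl\conv\Gamma$ is not polyhedral, and \eqref{hull} is impossible.

To verify MPEC-LICQ, consider a vanishing linear combination of the active gradients of \eqref{KKTR}. The variable $x_4$ occurs only in $g_1$, and $x_5$ only in $g_2$, so the coefficients of these two constraints vanish. With respect to $(x_1,x_2,x_3)$, the first two equations in \eqref{stat} and the function $x_1+x_3$ have the gradients $(z_1,-z_2,0)$, $(0,z_1,-z_2)$, and $(1,0,1)$. Their determinant is $z_1^2+z_2^2>0$, so these coefficients vanish too. There remain $y_1=0$, $y_2=0$, $z_1+z_2=1$, and at most one active bound $z_i\geq0$. Their gradients are linearly independent.
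\end{proof}

Part (i) can be seen as an unconditional counterpart of the NP-hardness of checking local optimality in linear bilevel programming \cite{VSJ}. Part (ii) is in the spirit of \cite[Theorem~2.4]{LKB}, where the lifted set is a smooth manifold.

\section{Conclusions and future work}
We have measured how far \eqref{KKTR} is from the local equivalence of \eqref{LLVFR}, for convex lower-level problems satisfying (A). For each problem, the number of multipliers needed in the sense of Definition~\ref{def:mult} is determined by the continuous selections of $\Lambda$. Its worst-case value is exactly $R(m,q)$, and an explicit MPCC attains it. The growth from about $q$ to about $mq$ comes from the variation of $\nabla_2g$, and it already occurs for constraints that are affine in $y$. Moreover, no smooth reformulation can in general combine the B-stationary points of \eqref{P} with even the MPEC-Guignard condition. In this sense, the trade-off observed in \cite{ZZ} is not specific to the two models compared there.

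Two questions remain open here. We do not know whether an explicit reformulation with exactly $R$ multipliers can avoid the extreme scales in \eqref{cc}. We also do not know the exact count for second-order cone or semidefinite lower-level constraints, where the multiplier sets are not polyhedral.

\end{document}
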